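# SOLVING THE ILL-POSED LINEAR COMPLEMENTARITY PROBLEM FASTER THAN BY ENUMERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an arbitrary rational $n\times n$ matrix, the 1-norm of the natural residual of a linear complementarity problem (LCP) can be minimized by solving $2^n$ linear programs. It is shown that this enumeration can be beaten by a superpolynomial factor. For every fixed $\beta<1/5$, a randomized algorithm that never errs finds an exact global minimizer in expected time $2^{n-n^\beta}L^{O(1)}$ on a random access machine, where $L$ is the bit length of the data. In particular, every rational LCP can be solved, or shown to be unsolvable, in this time. No assumption is made on the matrix or on degeneracy. The algorithm rests on an upper bound theorem for the complementary faces of a simple polyhedron, a short signed decomposition of polyhedra with few faces, and a data structure for the signs of many polynomials.

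**Key words.** Ill-posed linear complementarity, natural residual, exact exponential algorithm, upper bound theorem

**AMS subject classifications.** 90C33, 90C60, 52B05

## 1. Introduction.

The subject of this paper is the linear complementarity problem (LCP) [2]

$$0\le x\perp w:=Mx+q\ge 0, \tag{1}$$

where the rational $n\times n$ matrix $M$ and the rational vector $q$ are arbitrary, so that there may be no solution. In answer to Pang's request for a least squares formulation of (1), Mangasarian [10] proposed the *regularized LCP* (RLCP)

$$\min_{x\in\mathbb R^n}\ r(x):=\sum_{i=1}^n|\min\{x_i,w_i\}|. \tag{2}$$

The minimum is always attained, and it is zero exactly when (1) is solvable. He reduced (2) to convex programming for positive semidefinite $M$. For general $M$ he gave a parametric method, and remarked that nothing less than total vertex enumeration is guaranteed to solve its subproblems.

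One can always solve (2), and hence the NP-complete problem (1) [1], by solving one linear program for each of the $2^n$ complementary index sets. Better bounds are known under structural assumptions, for example for P-matrices [17] and sufficient matrices [9], and for discrete relatives such as subset sum [5] and 0–1 programming [19]. Branch-and-cut methods [20] apply in general but carry no better worst-case guarantee. The recent subexponential algorithms for $k$-satisfiability (see [21]) do not apply directly, since no Boolean circuit of size $O(n)$ is known that tests a complementary basis. For arbitrary $M$ we know of no earlier bound, for either (1) or (2), that improves on $2^n$ by a superpolynomial factor.

We prove that for every fixed $\beta<1/5$ the RLCP (2) can be solved exactly in expected time

$$2^{\,n-n^{\beta}}L^{O(1)} \tag{3}$$

(Theorem 5.4). The same bound follows for the LCP (1) and for testing copositivity (Corollary 5.5).

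The idea is to make the complementary choice in all but $j$ of the pairs $(x_i,w_i)$. This leaves $2^{n-j}$ polyhedra of dimension $j$, each with $2^j$ candidate solutions, and we would like to settle each of them by consulting a precomputed table. There are three obstacles.

First, each polyhedron has about $n$ inequalities, which is too many to index a table. Section 2 bounds the number of complementary faces of a simple polyhedron (Theorem 2.1), and deduces that nearly all of our polyhedra have few faces of small codimension. Section 3 writes any such polyhedron as a short signed sum of polyhedra with far fewer inequalities (Theorem 3.1).

Second, the coefficients are long numbers that cannot be rounded. Section 4 gives a table that nevertheless returns exact signs (Theorem 4.1).

Third, the problem may be degenerate or unsolvable. Section 5 deals with this through a property of the 1-norm in (2): after a perturbation, either many of the $2^n$ linear programs are optimal, or the optimal residual is sparse. Our algorithm thus passes through the regularization (2) even when (1) is solvable.

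We close with notation. The bit length of the input at hand is $L$. Time is measured on a random access machine with logarithmic cost, and implied constants may depend on fixed exponents such as $\beta$. The indicator function of a set $C$ is $[C]$, and $e$ is a vector of ones.

The *polyhedron* of a finite family of affine functions on $\mathbb R^d$ is the set where all of them are nonnegative. The family is *simple* if its gradients span $\mathbb R^d$ and, at each point of its polyhedron, the functions that vanish have linearly independent gradients. When the family is divided into pairs, a *pattern* is a set of its functions containing at most one from each pair. The *cell* $F_\rho$ of a pattern $\rho$ is the set of points of the polyhedron where all functions of $\rho$ vanish, and $\rho$ is *attained* if $F_\rho\neq\emptyset$. A point of the polyhedron is *complementary* if a function from every pair vanishes there.

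## 2. An Upper Bound Theorem for Complementary Faces.

In dimension $D$, a family of $D$ pairs can attain every pattern, as the cube shows. We begin by measuring how much is lost in a lower dimension.

We use the hard Lefschetz theorem of Stanley [16] and McMullen [11], in the following form. For a simplicial complex $\Sigma$, let $\mathbb R[\Sigma]$ be the polynomial ring on its vertices modulo the monomials whose support is not a face. If $\Sigma$ is the boundary of a simplicial $d$-polytope, then there are linear forms $\theta_1,\dots,\theta_d,\omega$ such that, in $\mathbb R[\Sigma]/(\theta_1,\dots,\theta_d)$, multiplication by $\omega^{d-2t}$ maps degree $t$ onto degree $d-t$ for every $t\le d/2$. The idea of using this theorem to bound the face numbers of subcomplexes is due to Kalai [6].

THEOREM 2.1. **(Upper bound for complementary faces)** *Let a simple family on $\mathbb R^d$ consist of $D\ge d$ pairs, and define $b_t$ by*

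$$\sum_{t\ge0}b_tz^t=\frac{(1+z)^D}{(1-z)^{D-d}}. \tag{4}$$

*For $1\le k\le d$, the number $f_k$ of attained patterns of size $k$ satisfies*

$$f_k\le\sum_{t=0}^k b_{\min\{t,d-t\}}\binom{d-t}{d-k}. \tag{5}$$

*For $D=d+1$, a hyperplane section of the $D$-cube gives equality for all $k$.*

*Proof.* We may assume that the polyhedron is nonempty. If it is unbounded, truncate it by a large upper bound on the sum of the functions. This gives a simple polytope and does not change which patterns are attained. The sets of inequalities that can be active together form the boundary $\Sigma$ of a simplicial $d$-polytope. Let $\Pi$ be the complex of all patterns, and let $\Gamma=\Sigma\cap\Pi$ be the complex of attained patterns. Then $\mathbb R[\Gamma]$ is a quotient of both $\mathbb R[\Sigma]$ and $\mathbb R[\Pi]$.

Choose $\theta_1,\dots,\theta_d,\omega$ generically. Surjectivity is a Zariski open condition, so the Lefschetz property holds for this choice. Put $B=\mathbb R[\Gamma]/(\theta_1,\dots,\theta_d)$.

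The ring $\mathbb R[\Pi]$ is a complete intersection of $D$ quadrics in $2D$ variables, with Hilbert series $(1+z)^D/(1-z)^D$. The $d$ generic forms are a regular sequence on it, so its quotient by them has Hilbert series (4). Hence $\dim B_t\le b_t$. The Lefschetz surjections pass to the quotient $B$, so $\dim B_{d-t}\le\dim B_t$ for $t\le d/2$. Therefore

$$\dim B_t\le b_{\min\{t,d-t\}},\qquad 0\le t\le d. \tag{6}$$

Now let $B'=\mathbb R[\Gamma]/(\theta_1,\dots,\theta_{k-1})$. Lifts of a homogeneous basis of $B$ generate $B'$ as a module over the polynomial ring in $\theta_k,\dots,\theta_d$. Counting monomials in these $d-k+1$ forms gives

$$\dim B'_k\le\sum_{t=0}^k\dim B_t\binom{d-t}{d-k}. \tag{7}$$

For each $\rho\in\Gamma$ of size $k$, the generic forms $\theta_1,\dots,\theta_{k-1}$ have a common zero whose support is exactly $\rho$. Evaluation at this point is well defined on $B'$. Among the squarefree monomials of degree $k$, it is nonzero only on the one with support $\rho$. The $f_k$ monomials of the attained patterns are therefore independent in $B'_k$, and (5) follows from (6) and (7).

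For the last statement, restrict the pairs $(\xi_i,1-\xi_i)$, $1\le i\le d+1$, to the hyperplane $e^T\xi=\lfloor d/2\rfloor+\frac12$. This family is simple, $\Gamma=\Sigma$, and every pattern of size at most $d/2$ is attained. So the $h$-vector of $\Sigma$ equals $b_t$ for $t\le d/2$, and the Dehn–Sommerville equations give equality in (5). $\square$

When $D=d+1=k+1$, the theorem extends O'Neil's bound [14] on the number of edges of a cube cut by a hyperplane. The algorithm needs the following consequence.

COROLLARY 2.2. **(Most cells have few faces)** *Let a simple family on $\mathbb R^N$ consist of $N$ pairs, and let $1\le a\le j\le\sqrt N/5$. For a pattern $\rho$ of size $N-j$, let $\phi(\rho)$ be the number of sets of $a$ pairs, each met by $\rho$, whose $2a$ functions have a common zero in $F_\rho$. If $\rho$ is uniformly random, then*

$$\mathbb E\,\phi(\rho)\le16\sqrt N\left(\frac{15j\sqrt N}{a^{3/2}}\right)^a. \tag{8}$$

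*Proof.* Fix a set $A$ of $a$ pairs whose functions have a common zero in the polyhedron. Their zero set has dimension $d=N-2a$, and on it the other $D=N-a$ pairs form a simple family. Given that $\rho$ meets every pair of $A$, the rest of $\rho$ is a uniformly random pattern of size $k=D-j$ in this family. The set $A$ is counted by $\phi(\rho)$ only if that pattern is attained. Note that $D\ge24N/25$, and hence $j\le\sqrt D/4$.

By (5),

$$f_k\le2\sum_{t\le d/2}b_t\binom{d-t}{j-a}.$$

Put $\lambda=\sqrt{a/D}\le1$ and $s=D/2-t\ge0$. Evaluating (4) at $z=e^{-\lambda}$ gives

$$b_t\le e^{-\lambda s}\bigl(2\cosh(\lambda/2)\bigr)^D(1-e^{-\lambda})^{-a}\le2^De^{-\lambda s}\bigl(2e^{1/8}/\lambda\bigr)^a.$$

Since $d-t\le D/2+s$ and $2j/D\le\lambda/2$, we also have

$$\binom{d-t}{j-a}\le\frac{(D/2)^{j-a}}{(j-a)!}\,e^{\lambda s/2}.$$

The sum of $e^{-\lambda s/2}$ over the values of $s$ is at most $4/\lambda\le4\sqrt D$. The number of patterns of size $k$ is $2^{D-j}\binom Dj\ge2^D(D/2)^j/(2\,j!)$. So the probability that $A$ is counted is at most

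$$16\sqrt D\left(\frac{4e^{1/8}j}{\sqrt{aD}}\right)^a\le16\sqrt N\left(\frac{5j}{\sqrt{aN}}\right)^a.$$

There are at most $(3N/a)^a$ sets $A$, which gives (8). $\square$

## 3. A Signed Decomposition.

A cell with few faces of codimension $a$ may still have nearly $N$ facets, so discarding redundant inequalities is not enough. We use inclusion–exclusion instead. Formulas indexed by the faces of a polyhedron go back to Naiman and Wynn [13] and Edelsbrunner [3]. The rule below for choosing between absorbing and splitting is in the spirit of Kleitman and Winston [8].

THEOREM 3.1. **(Decomposition into short descriptions)** *Let a simple rational family on $\mathbb R^j$, with polyhedron $F$, consist of $g_1,\dots,g_N$, $N\ge2$, and some further functions, called fixed. For $A\subseteq\{1,\dots,N\}$ let $F_A=\{z\in F\mid g_i(z)=0,\ i\in A\}$. Let $a\ge1$ and $\mu\ge2$ be integers, and suppose that fewer than $\mu^a$ sets $A$ of size $a$ have $F_A\ne\emptyset$. Then in time $N^{O(a)}L^{O(1)}$ one can compute an identity*

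$$[F]=\sum_{C}\pm[C] \tag{9}$$

*with at most $N^a$ terms. Each $C$ is defined by the fixed inequalities and at most $a+a\mu\ln\mu$ further linear inequalities, weak or strict, of bit length $L^{O(1)}$.*

*Proof.* We build a tree. A node carries disjoint index sets $A$ and $K$, a set $C$ given by weak and strict linear inequalities, and one *pending* inequality, $h_l\ge0$ or $h_l>0$, for each index $l\notin A\cup K$. Its *term* is the indicator of the set of points of $C$ that satisfy all pending inequalities. Let $\bar C$ be $C$ with all its inequalities made weak. We maintain two properties.

(a) If some $z\in\bar C$ has $h_l(z)\ge0$ for all pending $l$, with equality for $l\in U$, then $F_{A\cup U}\ne\emptyset$.

(b) $F_A\subseteq\bar C$, and on $F_A$ each $h_l$ is a positive multiple of $g_l$.

At the root, $A=K=\emptyset$, the set $C$ is given by the fixed inequalities, and the pending inequalities are $g_l\ge0$. Its term is $[F]$. By (a), a node with $F_A=\emptyset$ has term zero, and we discard it. There are two operations on the other nodes.

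*Absorbing* $l$ puts $l$ into $K$ and adds its pending inequality to $C$. This preserves the term, (a) and (b).

*Splitting* uses a point $p\in F_A$ with $g_l(p)>0$ for all $l\notin A$. Such a point exists by simplicity and is found by linear programming on the original family. By (b) we can scale the pending functions so that $h_l(p)=1$. Order them with the strict inequalities first. A point $z$ violates some pending inequality if and only if it violates the first one that minimizes $h_l(z)$. Hence the term equals $[C]$ minus the sum of the terms of the following children, one for each pending $i$.

The child $i$ has index sets $A\cup\{i\}$ and $K$. Its set is $C$ with the negation of the $i$th pending inequality added. Its pending inequalities are $h_l-h_i>0$ for $l$ before $i$, and $h_l-h_i\ge0$ for $l$ after $i$.

The child satisfies (b) because $h_i$ vanishes on $F_{A\cup\{i\}}$. To check (a), let $z\in\bar C$ satisfy $h_i(z)\le0$ and $h_l(z)\ge h_i(z)$ for all pending $l$, with equality for $l\in U$. The point

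$$z'=\frac{z-h_i(z)\,p}{1-h_i(z)}$$

lies between $z$ and $p$, so it belongs to $\bar C$. It satisfies $h_l(z')=(h_l(z)-h_i(z))/(1-h_i(z))\ge0$, with equality for $l\in U\cup\{i\}$. Property (a) of the parent now gives $F_{A\cup\{i\}\cup U}\ne\emptyset$.

We choose between the operations as follows. Let $\nu(A,K)$ be the number of sets $A'\supseteq A$ of size $a$ with $A'\cap K=\emptyset$ and $F_{A'}\ne\emptyset$. As long as some pending $l$ has

$$\nu(A\cup\{l\},K)\ge\nu(A,K)/\mu>0,$$

absorb it. When none is left, split.

Each absorption multiplies $\nu$ by at most $1-1/\mu$. At a split, each child has $\nu=0$ or has $\nu$ below $1/\mu$ times that of its parent. By induction, $\nu(A,K)<\mu^{a-|A|}$. A node with $|A|=a$ and $F_A\ne\emptyset$ would have $\nu=1$, so every node of depth $a$ is discarded. Thus at most $N^a$ nodes are split, and each contributes one term $\pm[C]$ to (9).

Before the $u$th absorption on a branch we have $1\le\nu<\mu^ae^{-(u-1)/\mu}$, so $u<1+a\mu\ln\mu$. The splits on a branch add at most $a-1$ more inequalities to $C$. All values of $\nu$ can be read from a list obtained by solving at most $N^a$ linear programs.

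It remains to bound the bit lengths. Consider a split with $A=\{i_1,\dots,i_t\}$, listed in the order of the branch. Let $p_0,\dots,p_t$ be the points used for splitting along that branch. The scaled $h_l$ is a linear combination of $g_{i_1},\dots,g_{i_t},g_l$ that vanishes at $p_0,\dots,p_{t-1}$ and equals 1 at $p_t$. These conditions form a triangular system with positive diagonal, so Cramer's rule gives bit length $L^{O(1)}$. Every other function that occurs is an original function or a difference of two such scaled functions. $\square$

## 4. Exact Signs from Tables.

We next determine the signs of $s$ polynomials at a query point in time close to $\sqrt s$. Meiser's point location [12] handles linear polynomials. Grigoriev's method [4] for general polynomials makes few tests, but the tests have very high degree. Our tests are power sums of logarithmic degree, and we evaluate them by the modular tables of Kedlaya and Umans [7].

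We also use a result of Renegar [15]. The sign vectors taken on $\mathbb R^k$ by $s$ integer polynomials of degree at most $\delta\ge2$, with $\ell$-bit coefficients, number $(s\delta)^{O(k)}$ and can be listed in time $\ell^{O(1)}(s\delta)^{O(k)}$.

THEOREM 4.1. **(Sign evaluation)** *Let $p_1,\dots,p_s$ be integer polynomials in $k$ variables, of degree at most $\delta$ and with $\ell$-bit coefficients. Put $\Lambda=k+\delta+\ell+\log_2 s$. In time $(s\Lambda)^{O(k)}$ one can compute a list of sign vectors and a data structure with the following property. Given $y\in\mathbb Z^k$ with $\ell$-bit entries, it returns the sign vector of $(p_1(y),\dots,p_s(y))$ in time $\sqrt s\,\Lambda^{O(1)}$, in the form of a pointer to a listed vector and at most $\sqrt s$ corrections.*

*Proof.* For every query, $|p_i(y)|\le2^E$ with an integer $E=\Lambda^{O(1)}$. Round each nonzero integer $u$ to $\operatorname{sgn}(u)2^{\lceil\log_2|u|\rceil}$, and round 0 to 0. The *type* of $y$ is the vector of rounded values of the $p_i(y)$. It is determined by the signs of $p_i$ and $p_i\pm2^c$, $0\le c\le E$. So in time $(s\Lambda)^{O(k)}$ we obtain a list $\mathcal T\subseteq\{0,\pm1,\pm2,\pm4,\dots,\pm2^E\}^s$ that contains the type of every query.

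Choose greedily a set $H$ of at most $1+2\sqrt s\ln|\mathcal T|$ coordinates such that any two members of $\mathcal T$ that differ in more than $\sqrt s$ coordinates also differ on $H$. This is possible because at each step some coordinate separates at least a fraction $1/\sqrt s$ of the remaining pairs. Store the members of $\mathcal T$ in a search tree according to their restrictions to $H$.

For $\gamma\in\mathcal T$ put

$$\varepsilon_i(y)=\begin{cases}p_i(y)/\gamma_i-1,&\gamma_i\ne0,\\ p_i(y),&\gamma_i=0.\end{cases}$$

If $\gamma_i$ is the rounded value of $p_i(y)$, then $|\varepsilon_i(y)|<\frac12$. If $\gamma_i$ and $p_i(y)$ have different signs, then $|\varepsilon_i(y)|\ge1$.

Let $t$ be the least positive even integer with $2^t\ge s$. For each interval $U$ in a balanced binary subdivision of $\{1,\dots,s\}$, define

$$G_{\gamma,U}(y)=\sum_{i\in U}\varepsilon_i(y)^t. \tag{10}$$

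Then $G_{\gamma,U}(y)<1$ if $\gamma$ agrees with the type of $y$ throughout $U$. On the other hand, $G_{\gamma,U}(y)\ge1$ if $\gamma$ has a wrong sign somewhere in $U$.

The polynomials $2^{Et}G_{\gamma,U}$ and $p_i$ have integer coefficients, and their values at queries have $\Lambda^{O(1)}$ bits. For each of the first $\Lambda^{O(1)}$ primes $\pi$, tabulate all of them on $(\mathbb Z/\pi)^k$. This takes time $(s\Lambda)^{O(k)}$. By Chinese remaindering, any one of them can then be evaluated exactly at a query in time $\Lambda^{O(1)}$.

Given $y$, evaluate $p_i(y)$ for $i\in H$, and retrieve a $\gamma\in\mathcal T$ that agrees with the type of $y$ on $H$. It differs from that type in at most $\sqrt s$ coordinates. Descend the subdivision, entering $U$ only if $G_{\gamma,U}(y)\ge1$, and evaluate $p_i(y)$ at each leaf reached. Every wrong sign of $\gamma$ is found in this way. Every interval entered contains one of the at most $\sqrt s$ differing coordinates, which gives the time bound. $\square$

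COROLLARY 4.2. **(Small complementarity problems)** *After preprocessing in time $(2^jm\ell)^{O(mj)}$, the following query can be answered in time $2^{j/2}(m\ell)^{O(1)}$. We are given at most $m$ weak or strict linear inequalities on $\mathbb R^j$ with $\ell$-bit integer coefficients, the first $2j$ of them in pairs. The answer is the number of patterns of size $j$ whose functions have a unique common zero, and whose zero satisfies all the inequalities.*

*Proof.* Pad with inequalities $0\ge0$, and regard the $k=m(j+1)$ coefficients as variables. By Cramer's rule, whether a pattern is counted depends only on which inequalities are strict and on the signs of $m+1$ determinants of order at most $j+1$. Apply Theorem 4.1 to these $s=2^j(m+1)$ determinants. Store the count for each listed sign vector and each of the $2^m$ choices of strict inequalities. Each correction affects one pattern, whose contribution is recomputed directly. $\square$

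## 5. Algorithms for the RLCP.

We first count the complementary points of a simple rational family of $N$ pairs on $\mathbb R^N$ that satisfy at most $\sqrt N$ additional linear inequalities. These *side inequalities* are not part of the family and may be degenerate. By simplicity, each complementary point lies in the cell of exactly one pattern of size $N$, and is the only common zero of that pattern.

Fix $0<\alpha<1/5$. We can then fix $\kappa$ with $\alpha<\kappa<(1+\alpha)/6$, and we put

$$a=\lceil N^\alpha\rceil,\qquad j=\lceil N^\kappa\rceil,\qquad \mu=\bigl\lceil30j\sqrt N/a^{3/2}\bigr\rceil,\qquad m=\bigl\lceil2j+\sqrt N+a+a\mu\ln\mu\bigr\rceil. \tag{11}$$

ALGORITHM 5.1. **(Counting complementary points)** *If $N$ is below a suitable constant, or if $L>2^j$, examine all $2^N$ patterns of size $N$. Otherwise:*

(i) *Do the preprocessing of Corollary 4.2 with a sufficiently large $\ell=L^{O(1)}$.*

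(ii) *Choose a uniformly random set $J$ of $j$ pairs.*

(iii) *For each of the $2^{N-j}$ patterns $\rho$ that meet exactly the pairs outside $J$ and have $F_\rho\neq\emptyset$, compute $\phi(\rho)$ by linear programming, and proceed as follows.*

(a) *If $\phi(\rho)\ge\mu^a$, examine the $2^j$ completions of $\rho$ one by one.*

(b) *If $\phi(\rho)<\mu^a$, apply Theorem 3.1 to $F_\rho$ in the zero set of $\rho$, with the $2j$ functions of $J$ fixed. Add the side inequalities to each term of (9), query Corollary 4.2 for each term, and form the signed sum of the answers.*

(iv) *Add the counts. If the total is positive, find a point by examining the completions of one $\rho$ with a positive count.*

THEOREM 5.2. **(Complexity of Algorithm 5.1)** *For a simple rational family of $N$ pairs on $\mathbb R^N$ with at most $\sqrt N$ side inequalities, Algorithm 5.1 always returns the correct count, and a point when there is one. Its expected time is $2^{N-N^\alpha}L^{O(1)}$.*

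*Proof.* If $L>2^j$, then $2^N\le2^{N-j}L$, so enumeration meets the bound. Assume now that $N$ is large and $L\le2^j$.

When $F_\rho\ne\emptyset$, the zero set of $\rho$ has dimension $j$, and the functions outside $\rho$ form a simple family on it. The partners of the functions of $\rho$ serve as the $g_i$ of Theorem 3.1, and its hypothesis is exactly $\phi(\rho)<\mu^a$. Sum the identity (9) over the completions of $\rho$ that have a unique zero satisfying the side inequalities, evaluating it at that zero. This shows that step (b) gives the correct count.

By (11), $m=O(N^{1/2+\kappa-\alpha/2}\log N)$. Since $L\le2^j$, step (i) takes time $2^{O(mj^2)}$. This is $2^{o(N)}$, because $1/2+3\kappa-\alpha/2<1$.

Since $a\log N=o(j)$, the computation of $\phi$ and step (b) together take time

$$2^{N-j}\,N^{O(a)}\,2^{j/2}L^{O(1)}\le2^{N-a}L^{O(1)}.$$

A uniformly random $\rho$ for a uniformly random $J$ is a uniformly random pattern of size $N-j$. By (8), (11) and Markov's inequality, the expected fraction of patterns sent to step (a) is at most $16\sqrt N\,2^{-a}$. So step (a) takes expected time $2^{N-a}L^{O(1)}$. $\square$

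We return to the RLCP (2), with no assumption on $(M,q)$. Observe that

$$|\min\{x_i,w_i\}|=\min\bigl\{\max\{|x_i|,-w_i\},\ \max\{|w_i|,-x_i\}\bigr\}. \tag{12}$$

For $\sigma\in\{0,1\}^n$, let $r_\sigma(x)$ be the sum over $i$ of the first maximum in (12) if $\sigma_i=0$, and of the second if $\sigma_i=1$. Then $r=\min_\sigma r_\sigma$, and $v_\sigma:=\min_xr_\sigma(x)$ is the value of a linear program. We call $\sigma$ *optimal* if it minimizes $v_\sigma$.

Replace $q$ by $q'=q+(\epsilon,\epsilon^2,\dots,\epsilon^n)^T$. For a sufficiently small $\epsilon=2^{-L^{O(1)}}$, the following two properties hold.

(P1) Every $\sigma$ that is optimal for $q'$ is optimal for $q$.

(P2) For each $i$ choose one of the sets $\emptyset$, $\{x_i\}$, $\{w_i\}$, $\{w_i-x_i\}$, $\{x_i,w_i\}$, where now $w=Mx+q'$. If the chosen functions have a common zero, then their gradients are independent.

For (P1), distinct values $v_\sigma$ for $q$ differ by at least $2^{-L^{O(1)}}$, and each moves by at most $\|q'-q\|_1$. For (P2), a minimal dependence among the gradients has coefficients of bit length $L^{O(1)}$, and it must involve some function other than the $x_i$. Each $q'_i$ occurs in at most one chosen function. A common zero would therefore make $\epsilon$ a root of a nonzero polynomial whose coefficients have bit length $L^{O(1)}$. This is impossible for our choice of $\epsilon$.

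The two nonnegative half-axes and the two halves of the diagonal divide the $(x_i,w_i)$-plane into four closed sectors. Each sector is a pointed convex cone on which $|\min\{x_i,w_i\}|$ is linear. By the *nine cones* we mean these four sectors, the four rays and the origin.

Fix $0<\beta<\alpha<1/5$, and put $b=\lceil n^\beta\rceil$.

ALGORITHM 5.3. **(Exact algorithm for arbitrary $M$)** *If $n$ is below a suitable constant, solve all $2^n$ linear programs. Otherwise use $q'$ in steps (i)–(iii).*

(i) *Draw $n+1$ random $(b-1)\times n$ matrices over $\mathbb F_2$. Repeat until every set of $b$ columns has rank $b-1$ in at least one of them.*

(ii) *For every $\sigma$ in the kernel of one of these matrices of rank $b-1$, compute a minimizer of $r_\sigma$.*

(iii) *Consider every $T\subseteq\{1,\dots,n\}$ with $|T|\le2b$, and every assignment of one of the nine cones to each $i\in T$ whose codimensions sum to $|T|$. Minimize $r$ subject to $(x_i,w_i)$ lying in its cone for $i\in T$, and $0\le x_i\perp w_i\ge0$ for $i\notin T$.*

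(iv) *Among the points found, take one with least $r$, and take $\sigma$ with $r_\sigma=r$ at that point. Return a minimizer of $r_\sigma$ for the original $q$.*

THEOREM 5.4. **(The RLCP faster than enumeration)** *Let $0<\beta<1/5$ be fixed. For every rational $M$ and $q$, Algorithm 5.3 returns a global minimizer of the RLCP (2). With step (iii) carried out by Algorithm 5.1, its expected time is $2^{n-n^\beta}L^{O(1)}$.*

*Proof.* By (P1), it suffices for correctness to show that step (ii) or step (iii) finds a minimizer of $r$ for $q'$.

Choosing one sector for each $i$ defines a polyhedron in $\mathbb R^n$ that contains no line and on which $r$ is affine. These polyhedra cover $\mathbb R^n$, so $r$ has a minimizer $x^*$ that is a vertex of one of them. Call $i$ a *tie* if $x_i^*=w_i^*$.

Suppose that there are at least $b$ ties. At a tie the two maxima in (12) are equal. So there is an optimal $\sigma$ that stays optimal however we change its entries on a fixed set of $b$ ties. By step (i), one of these changes lies in one of the kernels, and step (ii) finds a minimizer.

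Suppose that there are fewer than $b$ ties. Assign to each $i$ the smallest of the nine cones that contains $(x_i^*,w_i^*)$. The equations of the linear spans of these cones have rank $n$, because $x^*$ is a vertex. They are independent by (P2). So the codimensions of the cones sum to $n$.

Let $T$ consist of the indices that are not assigned a half-axis. The codimensions over $T$ then sum to $|T|$, so there are as many sectors as origins. Origins and diagonal rays are ties, and hence $|T|<2b$. Thus $x^*$ is feasible in one of the problems of step (iii).

We now bound the time. A random $(b-1)\times b$ binary matrix has rank $b-1$ with probability above $1/2$. So each round of step (i) succeeds with probability above $1/2$, and it is checked in time $n^{O(b)}$. Step (ii) solves at most $(n+1)2^{n-b+1}$ linear programs.

Step (iii) has $n^{O(b)}$ problems. In each of them, the $|T|$ equations of the spans of the cones define an affine space. By (P2) this space is empty or has dimension $N=n-|T|$. On it, again by (P2), those functions of the other $N$ pairs that vanish at any one point have independent gradients. If the gradients of these pairs do not span the space, there is no complementary point. Otherwise the pairs form a simple family.

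Membership in the cones is expressed by at most $2|T|$ side inequalities. At complementary points satisfying them, $r$ agrees with a known affine function, whose values there are rationals of bit length $L^{O(1)}$. We add an upper bound on this function as one more side inequality, and bisect on the bound. This finds an exact minimizer with $L^{O(1)}$ calls to Algorithm 5.1. The calls are permitted because $4b+1\le\sqrt N$ for large $n$.

By Theorem 5.2, step (iii) takes expected time

$$n^{O(b)}\,2^{n-n^\alpha}L^{O(1)}\le2^{n-n^\beta}L^{O(1)}. \qquad\square$$

COROLLARY 5.5. **(LCP and copositivity)** *For every fixed $0<\beta<1/5$, each of the following can be done without error in expected time $2^{n-n^\beta}L^{O(1)}$:*

a) *solving a rational LCP (1) of order $n$, or determining that it has no solution;*

b) *deciding whether a symmetric rational $n\times n$ matrix $A$ is copositive.*

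*Proof.* a) A minimizer of (2) solves (1) whenever (1) is solvable.

b) A nonzero solution of $0\le x\perp Ax+e\ge0$ has $x^TAx=-e^Tx<0$. Conversely, suppose that the minimum of $x^TAx$ on the unit simplex is $\lambda<0$. The optimality conditions show that a minimizer divided by $|\lambda|$ is such a solution.

Every nonzero solution has $(Ax)_i=-1$ for some $i$, and hence $c\,e^Tx\ge1$, where $c=\max_{i,l}|A_{il}|$. So $A$ fails to be copositive exactly when the LCP obtained by appending the pair $(x_{n+1},\,c\,e^Tx-1)$ is solvable. Apply a) to this LCP of order $n+1$. $\square$

Theorem 4.1 alone also improves the $O(2^n)$ test for P-matrices in [18]. Let $J$ consist of the last $j=\lfloor cn^{1/3}\rfloor$ indices, where $c>0$ is a small constant. As before, we may assume that $L\le2^j$. For each index set $S$ disjoint from $J$, check that $\det M_{SS}>0$. Then use one query to check all principal minors of the Schur complement of $M_{SS}$ on $J$, scaled to integers. The preprocessing takes time $2^{O(j^3)}$, so the whole test runs in deterministic time $2^{n-\Omega(n^{1/3})}L^{O(1)}$.

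## 6. Conclusion.

We have shown that the ill-posed linear complementarity problem, regularized in the 1-norm, can be solved exactly for every rational matrix in expected time smaller than $2^n$ by a superpolynomial factor. The same holds for the LCP itself. The geometric reason is that a simple polyhedron whose dimension is less than its number of complementary pairs must miss most complementary faces of small dimension.

The result concerns worst-case complexity, and the tables are far too large for the method to be practical. We have not obtained a bound of the form $(2-\epsilon)^n$, nor a deterministic version of Theorem 5.4. The 2-norm regularization is also not covered, because its minimizers need not be vertices. These three questions remain open.
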